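# Jointly Optimal Policies for Remote Estimation over Hidden Block-Fading Channels, and the Role of Exchangeability

Claude

*Autonomous unpublished manuscript*

**Abstract**—A sensor observes a scalar autoregressive process with symmetric unimodal noise and initial state, and pays for each attempt to send it to a remote estimator over a fading channel. The sensor does not see the fading and must learn about it from acknowledgments. The estimator cannot distinguish a lost packet from silence. For block fading with known block boundaries and an arbitrary fading distribution, we prove that nothing is lost by using the Kalman-like estimator and an error-threshold policy. This covers an unknown constant drop probability with any prior. In fact, every pair of strategies can be replaced by such a pair with the same traffic statistics and a stochastically smaller error at every time. Among stationary channels without side information, and for sources with memory, this replacement is always possible if and only if the channel is exchangeable. For non-exchangeable monotone birth–death fading, including every positively correlated Gilbert–Elliott channel, we also construct a Gaussian source with uncertain initial state for which the Kalman-like estimator is strictly suboptimal under the discounted cost.

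## I. Introduction

In a wireless networked control system, a sensor saves energy by transmitting only when its observation is worth sending. Silence then carries information, so the transmission policy and the estimator have to be designed together. The basic theorem of the area says that for symmetric scalar sources this decentralized problem has a simple solution. The sensor transmits when the error exceeds a threshold, and the estimator propagates the last packet it received.

We ask whether this remains true when the channel is time-correlated and hidden from the sensor. Each attempt then also probes the channel. The estimator does not see failed attempts, so the sensor's knowledge of the channel is private and is correlated with the source.

Joint optimality over an ideal channel was proved by Lipsa and Martins [2] and Nayyar et al. [3], using the majorization technique of Hajek, Mitzel and Yang [4]. Ren et al. [5] and Chakravorty and Mahajan [6] extended it to Markov fading with power control. They assume that the sensor is told the channel state, immediately or after one slot. Asymmetric strategies are known to help when the noise is bimodal [11] or when a second, noisy channel is available [12].

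Work on hidden channels has mostly avoided the joint design. Wu et al. [8] learn an unknown drop probability, and Mitsuhashi and Sasahara [9] treat hidden Markov channels, both with schedulers that ignore the source realization. Dutta and Singh [7] fix the estimator. Ward and Martins [10] optimize over symmetric policies for use-dependent channels.

The closest work is that of Dutta, Singh and Bhatnagar [1], who pose the joint problem for a hidden Gilbert–Elliott (GE) channel and state that the Kalman-like estimator is optimal. Their proof has a gap. Lemma 3.4 of [1] updates the channel belief with a kernel that does not involve the error. However, the belief records a failure only if there was an attempt, and a threshold policy attempts only at large errors. The error density on this event vanishes near the origin, so it lacks the unimodality that the induction needs. This difficulty arises whenever failures teach the sensor something about the channel.

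Our contributions are as follows.

1. For block fading with known boundaries and a symmetric unimodal source, every pair of strategies is dominated by a threshold policy with the Kalman-like estimator (Theorem 4.1). The main idea is to rearrange the density associated with *at most* $j$ failures, rather than exactly $j$.
2. We obtain jointly optimal pairs of this form for the discounted cost, and for the average cost with i.i.d. blocks, under finiteness and stability conditions (Theorems 4.2 and 5.1).
3. For stationary channels without side information and sources with memory, the domination property characterizes exchangeability (Theorem 6.1).
4. For every non-exchangeable monotone birth–death channel, the Kalman-like estimator is strictly suboptimal for some Gaussian source with uncertain initial state and some discount factor (Theorem 6.2).

*Notations:* We write $z^t=(z(0),\dots,z(t))$ and use $0^0=1$. The cone of nonnegative integrable functions on $\mathbb R$ that are even and nonincreasing in $|x|$ is $\mathcal S$. The symmetric decreasing rearrangement of $G$ is $G^\sigma$.

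## II. Problem Formulation

The source evolves as
$$x(t+1)=ax(t)+w(t),\qquad t\ge0,\quad a\in\mathbb R. \tag{1}$$

**Assumption 1.** The variables $x(0),w(0),w(1),\dots$ are independent and have finite variance. The density of $x(0)$ is $\varphi_0\in\mathcal S$, and that of each $w(t)$ is $\varphi\in\mathcal S$.

A state known one slot before the start corresponds to $\varphi_0=\varphi$.

The channel consists of a process $c(t)\in\{0,1\}$ and public side information $z(t)$ with countably many values. It is independent of the source. The sensor chooses $u(t)\in\{0,1\}$. If $u(t)c(t)=1$, a *delivery* occurs and the estimator receives $y(t)=x(t)$. Otherwise it receives the blank symbol $y(t)=\Xi$. Deliveries are acknowledged without error.

### A. Decision makers

A transmission policy $f$ and an estimation strategy $g$ consist of measurable maps
$$u(t)=f_t(x^t,z^t,u^{t-1},y^{t-1}),\qquad \hat x(t)=g_t(z^t,y^t).$$
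The sensor may also randomize. The *Kalman-like estimator* $g^K$ is given by $\hat x(-1)=0$ and
$$\hat x(t)=\begin{cases}a\hat x(t-1),&y(t)=\Xi,\\ y(t),&\text{otherwise.}\end{cases} \tag{2}$$
When (2) is used, we write $e(t)=x(t)-a\hat x(t-1)$.

### B. Optimization problem

Each attempt costs $\lambda>0$. Let $D(t)=(x(t)-\hat x(t))^2+\lambda u(t)$. We minimize over $(f,g)$ either of
$$J_\beta=\mathbb E\sum_{t\ge0}\beta^tD(t)\quad(0<\beta<1),\qquad J_{\rm av}=\limsup_{T\to\infty}\frac1T\,\mathbb E\sum_{t<T}D(t).$$

### C. Block fading

**Assumption 2.** The channel has hidden *gains* $\theta(t)\in[0,1]$ and public flags $r(t)=r_t(z^t)\in\{0,1\}$, with $r(0)=1$, such that:

1. Given the paths $\theta(\cdot)$ and $z(\cdot)$, the $c(t)$ are independent Bernoulli$(\theta(t))$ variables.
2. If $r(t)=0$, then $\theta(t)=\theta(t-1)$.
3. Given any $z^t$ with $r(t)=1$, the future $\Theta(t):=(\theta(s),z(s))_{s\ge t}$ is independent of $(\theta(s))_{s<t}$.

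A *block* begins whenever $r(t)=1$. The assumption covers the following models.

- **(E1) Classical block fading.** Blocks have length $L$, and their gains are i.i.d. with an arbitrary law.
- **(E2) Unknown drop probability.** There is one infinite block, whose gain has an arbitrary prior.
- **(E3) Markov fading with reports.** A finite-state Markov chain sets the gain of each block and is reported when the block ends. Blocks of length one give the on–off case of [6].
- **(E4) A GE channel with announced redraws.** Let $p_{i1}=\mathbb P(c(t+1)=1\mid c(t)=i)$, with $p_{11}\ge p_{01}$. This channel keeps its state with probability $p_{11}-p_{01}$ and otherwise redraws it from the stationary law. The redraw times are announced, but the states are not.

Under Assumption 2 we allow $g_t$ to depend on the entire path $\theta(\cdot)$ as well. This strengthens the optimality results, since (2) does not use the gains.

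## III. Preliminary Results

Assumptions 1 and 2 hold in this section. Let $n(t)$ and $k(t)$ count the successful and failed attempts in the current block before slot $t$. We write $\theta$ for the first gain in $\Theta$.

**Lemma 3.1.** Condition on the sensor's information at time $t$, its randomization, and the gains of all completed blocks. The conditional law of $\Theta(t)$ is then proportional to
$$\theta^{n(t)}(1-\theta)^{k(t)}\,\mathbb P(\Theta(t)\in d\Theta\mid z^t).$$

*Proof.* Fix $x^t$, $z^t$ and the randomization, and let the current block start at $s$. Given $\theta(\cdot)$ and $z(\cdot)$, a string of actions and outcomes consistent with $f$ has probability $\theta(t)^{n(t)}(1-\theta(t))^{k(t)}$ times a function of $(\theta(i))_{i<s}$.

Given $z^s$, those earlier gains are independent of $\Theta(s)$. Since $\Theta(s)$ determines $z(s+1),\dots,z(t)$ and $\Theta(t)$, they are also independent of $\Theta(t)$ given $z^t$. Bayes' rule completes the proof. ∎

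As in the common information approach [13], we separate the history into a shared part and a private part. We enlarge the shared part so that the sensor's only private knowledge of the channel is one counter.

**Definition 3.1.**

- The *count* $j(t)$ is the number of failed attempts before slot $t$ since the last delivery or the start of the block, whichever is later.
- The *label* $\ell(t)$ consists of $z^t$ and the pairs $(s,j(s))$ for all delivery slots $s<t$.
- The vector $\omega(t)$ lists the values delivered before $t$ and the gains of the completed blocks.

There are countably many labels, and we consider only those whose $z^t$ has positive probability. A label $\ell$ determines $n_\ell=n(t)$ and $k_\ell=k(t)-j(t)$. Define
$$Q_\ell(d\Theta)=\theta^{n_\ell}(1-\theta)^{k_\ell}\,\mathbb P(\Theta(t)\in d\Theta\mid z^t),\qquad (KG)(x)=\int\varphi(x-ax')G(x')\,dx'.$$
For a possible next value $z'$ of the side information, let
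$$\kappa=\mathbb P(z(t+1)=z'\mid z^t),\qquad \chi(d\theta)=Q_\ell\big(\theta(t)\in d\theta,\ z(t+1)=z'\big).$$
None of these objects depends on the policy.

**Lemma 3.2.** Fix $f$. For each label $\ell$ of time $t$ there are a finite measure $\nu$ and nonnegative integrable functions $\mu_j(x\mid\omega)$, zero for $j>t$, such that
$$\begin{aligned}&\mathbb P\big(\ell(t)=\ell,\ j(t)=j,\ \omega(t)\in d\omega,\ x(t)\in dx,\ \Theta(t)\in d\Theta\big)\\&\qquad=\nu(d\omega)\,\mu_j(x\mid\omega)\,dx\;(1-\theta)^jQ_\ell(d\Theta).\end{aligned} \tag{3}$$
At $t=0$, $\mu_0=\varphi_0$ and $\nu$ has mass $\mathbb P(\ell(0)=\ell)$. To describe the recursion, put $\alpha_{-1}=0$ and
$$\alpha_j=\mu_j\,\mathbb P(u(t)=1\mid \ell,j,\omega,x),\qquad \bar\alpha_j=\iint\alpha_j\,dx\,d\nu,$$
$$\mu_j^+=\mu_j-\alpha_j+\alpha_{j-1},\qquad m_\theta=\sum_j(1-\theta)^j\mu_j^+. \tag{4}$$
The objects $\nu',\mu_j'$ of a successor label are as follows.

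- **(a)** With no delivery and $r(t+1)=0$, we have $\nu'=\kappa\nu$ and $\mu'_j=K\mu_j^+$.
- **(b)** With no delivery and $r(t+1)=1$, we have $\nu'=\nu\otimes\chi$ and $\mu'_0(\cdot\mid\omega,\theta)=Km_\theta(\cdot\mid\omega)$.
- **(c)** With a delivery at count $j$, $\mu_0'$ is a translate of $\varphi$, and $\nu'$ has mass $\kappa_j\bar\alpha_j$. Here $\kappa_j=\kappa$ if $r(t+1)=0$, and $\kappa_j=\int\theta(1-\theta)^j\chi(d\theta)$ otherwise.

In (b) and (c), $\mu_i'=0$ for $i\ge1$.

*Proof.* Assume (3) at time $t$. By Lemma 3.1, $u(t)$ is independent of $\Theta(t)$ given $(\ell,j,\omega,x)$. Restricting (3) to $\{u(t)=1\}$ therefore replaces $\mu_j$ by $\alpha_j$.

A failure multiplies this measure by $1-\theta$ and raises the count by one. Thus, on the event of no delivery, (3) holds for the updated count with $\mu_j^+$ in place of $\mu_j$. The source step applies $K$.

If $r(t+1)=0$, the gain is unchanged, and restricting $Q_\ell$ to $\{z(t+1)=z'\}$ gives $\kappa Q_{\ell'}$. This proves (a). If $r(t+1)=1$, Assumption 2.3 shows that the restricted law of $(\theta(t),\Theta(t+1))$ is $\chi\otimes Q_{\ell'}$. Summing over the old count proves (b).

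A delivery at count $j$ has measure $\nu(d\omega)\,\alpha_j\,dx\;\theta(1-\theta)^jQ_\ell(d\Theta)$. The value $x$ joins $\omega$, and $x(t+1)$ has density $\varphi(\cdot-ax)$. The factor $\theta(1-\theta)^j$ is absorbed into $Q_{\ell'}$ if the block continues, and into $\nu'$ if it ends. This proves (c). ∎

A *threshold policy* has the form
$$u(t)=\mathbf 1\{|e(t)|\ge\tau_{\ell(t),j(t)}\},\qquad \tau_{\ell,j}\in[0,\infty]. \tag{5}$$
For such a policy, change variables from $x$ to $e$ in (3) and integrate out $\omega$. The law of $(\ell(t),j(t),e(t),\Theta(t))$ becomes $\tilde\mu_j(e)\,de\,(1-\theta)^jQ_\ell(d\Theta)$. Define $\tilde\mu_j^+$ and $\tilde m_\theta$ by (4) with $\tilde\alpha_j=\tilde\mu_j\mathbf 1\{|e|\ge\tau_{\ell,j}\}$. The three recursions become
$$\tilde\mu_j'=\kappa K\tilde\mu_j^+,\qquad \tilde\mu_0'=\int K\tilde m_\theta\,\chi(d\theta),\qquad \tilde\mu_0'=\kappa_j\Big(\int\tilde\alpha_j\Big)\varphi. \tag{6}$$

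We compare the two systems through an averaged form of majorization.

**Definition 3.2.** For integrable $G\ge0$ and $h\ge0$, let
$$\mathcal T_h(G)=\inf_{\operatorname{Leb}(B)\le2h}\int_{\mathbb R\setminus B}G=\int_{|x|>h}G^\sigma.$$
Given $\nu$, we write $G\prec\tilde G$ if $\tilde G\in\mathcal S$ and
$$\int\mathcal T_h\big(G(\cdot\mid\omega)\big)\,\nu(d\omega)\ge\mathcal T_h(\tilde G)\quad\text{for all }h\ge0,$$
with equality at $h=0$.

Nonnegative linear combinations and the operator $K$ preserve $\prec$ (Lemma A.1 in Appendix I).

## IV. Jointly Optimal Policies

The following theorem is our main result.

**Theorem 4.1.** Let Assumptions 1 and 2 hold. For every pair $(f,g)$ there is a threshold policy (5) such that, writing $\tilde{\mathbb P}$ for the law under this policy and $g^K$, the following hold for all $t$:

1. The triple $(\ell(t),j(t),u(t))$ has the same law under $\tilde{\mathbb P}$ as under $\mathbb P$.
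2. For every $h\ge0$,
$$\tilde{\mathbb P}(|x(t)-\hat x(t)|>h)\le\mathbb P(|x(t)-\hat x(t)|>h).$$

*Proof.* For each label, define the cumulative densities
$$G_j=\sum_{i\le j}\mu_i,\qquad \tilde G_j=\sum_{i\le j}\tilde\mu_i,\qquad G_{-1}=\tilde G_{-1}=0,$$
and define $G_j^+$ and $\tilde G_j^+$ in the same way. We choose the thresholds forward in time while maintaining
$$G_j\prec\tilde G_j\qquad\text{for every }j\text{ and every label of time }t. \tag{7}$$
This holds at $t=0$ because $\varphi_0\in\mathcal S$. Assume it at time $t$ and fix a label $\ell$.

**Step I: Choice of thresholds.** Equality at $h=0$ in (7) gives $\int\tilde\mu_j=\iint\mu_j\ge\bar\alpha_j$. We can therefore choose $\tau_j=\tau_{\ell,j}$ so that
$$\int_{|e|\ge\tau_j}\tilde\mu_j=\bar\alpha_j.$$
By (3), this proves 1) at time $t$.

We claim that $G_j^+\prec\tilde G_j^+$. Summing (4) over the count gives $G_j^+=G_j-\alpha_j\ge G_{j-1}$. Hence
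$$\int\mathcal T_h(G_j^+)\,d\nu\ \ge\ \max\big\{\mathcal T_h(\tilde G_j)-\bar\alpha_j,\ \mathcal T_h(\tilde G_{j-1})\big\}. \tag{8}$$
For the threshold policy,
$$\tilde G_j^+=\tilde G_j\,\mathbf 1\{|e|<\tau_j\}+\tilde G_{j-1}\,\mathbf 1\{|e|\ge\tau_j\}.$$
This function is in $\mathcal S$, because $\tilde G_{j-1}\le\tilde G_j$ and both are in $\mathcal S$. Its tail $\mathcal T_h(\tilde G_j^+)$ equals the first term of the maximum in (8) when $h\le\tau_j$, and the second when $h\ge\tau_j$. The total masses agree, so the claim follows.

**Step II: Estimation error.** The updated count is at most $N=t+1$. Summation by parts gives
$$m_\theta=\sum_{j<N}\theta(1-\theta)^jG_j^++(1-\theta)^NG_N^+,$$
and the same identity holds with tildes. The coefficients are nonnegative, so
$$m_\theta\prec\tilde m_\theta\qquad\text{for every }\theta\in[0,1]. \tag{9}$$

If $\ell(t)=\ell$ and nothing is delivered at $t$, then $\hat x(t)$ is a function of $(\omega,\Theta)$. The values within distance $h$ of it form a set of length $2h$. Therefore
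$$\begin{aligned}\mathbb P\big(\ell(t)=\ell,\ |x(t)-\hat x(t)|>h\big)&\ge\iint\mathcal T_h(m_\theta)\,d\nu\,dQ_\ell\\&\ge\int\mathcal T_h(\tilde m_\theta)\,dQ_\ell\\&=\tilde{\mathbb P}\big(\ell(t)=\ell,\ |x(t)-\hat x(t)|>h\big).\end{aligned}$$
The equality holds because $\tilde m_\theta\in\mathcal S$ and $g^K$ has zero error on delivery. Summing over $\ell$ proves 2) at time $t$.

**Step III: Next slot.** Compare Lemma 3.2 with (6).

- In case (a), (7) follows by applying $K$ to $G_j^+\prec\tilde G_j^+$.
- In case (b), apply $K$ to (9) and integrate against $\chi$, using the linearity of $\mathcal T_h$ on $\mathcal S$.
- In case (c), both tails equal $\kappa_j\bar\alpha_j\mathcal T_h(\varphi)$.

Thus (7) holds at time $t+1$. ∎

Theorem 4.1 does not refer to a cost. It therefore applies to every nondecreasing function of the absolute error, to every horizon, and to constraints on expected power or on the number of attempts per block. It also shows that knowing the gains is of no value to the estimator.

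For the discounted cost, the thresholds need only depend on the statistics that determine the sensor's channel belief.

**Theorem 4.2.** Let Assumptions 1 and 2 hold. Suppose that $J_\beta<\infty$ when the sensor always transmits and $g^K$ is used. Then $g^K$ and a policy of the form
$$u(t)=\mathbf 1\big\{|e(t)|\ge\tau^\star(z^t,n(t),k(t))\big\}$$
jointly minimize $J_\beta$. The threshold depends only on $(t\bmod L,n,k)$ in model (E1), and only on $(n,k)$ in model (E2).

*Proof.* By Theorem 4.1 we may fix $g=g^K$. The remaining single-agent problem is solved in Appendix II. ∎

## V. Optimal Policies for the Average Cost Problem

Theorem 4.1 shows that restricting to (2) and (5) does not change the infimum of $J_{\rm av}$. For classical block fading, a vanishing discount argument as in [14] shows that the infimum is attained.

**Theorem 5.1.** Let Assumption 1 hold in model (E1), with $L<\infty$, $\mathbb E\theta>0$ and $a^{2L}\,\mathbb E(1-\theta)^L<1$. Then $g^K$ and a threshold policy with finitely many thresholds $\tau^\star(t\bmod L,n,k)$ jointly minimize $J_{\rm av}$.

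*Proof.* Let $V_\beta(e,t\bmod L,n,k)$ be the optimal discounted cost-to-go under $g^K$, and let $v_\beta=\mathbb EV_\beta(w,0,0,0)$. The monotonicity proved in Appendix II gives $\mathbb EV_\beta(ae+w,0,0,0)\ge v_\beta$. A new block begins within $L$ slots, so $V_\beta\ge\beta^Lv_\beta$.

For an upper bound, transmit in every slot until a delivery occurs in the last slot of a block. Choose $\delta,\delta_1\in(0,1)$ with
$$\delta^L>\mathbb E(1-\theta)^L,\qquad a^2\delta<1,\qquad \delta_1^L>1-\mathbb E\theta.$$
Count time from the present. By independence of the blocks, the probability that this phase reaches slot $s$ and that attempts $s,\dots,t$ all fail is $O(\delta_1^s\delta^{t-s})$. On that event, the noise entering at $s$ contributes $a^{2(t-s)}\mathbb Ew^2$ to the error at $t$. For $s=0$ the contribution is $a^{2t}e^2$. These terms are summable, and the phase has finite mean length. Hence
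$$V_\beta\le C(1+e^2)+\beta v_\beta,$$
with $C$ independent of $\beta$. It follows that $(1-\beta)v_\beta$ is bounded, and that $H_\beta:=V_\beta-\beta^Lv_\beta$ satisfies $0\le H_\beta\le C'(1+e^2)$.

Choose $\beta_i\uparrow1$ such that $(1-\beta_i)v_{\beta_i}\to\rho^\star$ and the finitely many optimal thresholds converge in $[0,\infty]$. Let $f^\star$ be the limiting threshold policy, and let $H=\liminf_iH_{\beta_i}$.

Unless $|e|$ equals a limiting threshold, the $\beta_i$-optimal action eventually agrees with $f^\star$. At such states, the Bellman equation and Fatou's lemma give
$$\rho^\star+H(\text{state})\ge\mathbb E_{f^\star}\big[D(t)+H(\text{next state})\mid\text{state}\big].$$
The excluded states have probability zero, because $e(t)$ has a density. Summing over $t$ yields $J_{\rm av}(f^\star,g^K)\le\rho^\star$.

Conversely, every pair satisfies $J_{\rm av}\ge\limsup_{\beta\uparrow1}(1-\beta)J_\beta$ by the Abelian inequality. Theorem 4.1 gives $J_\beta\ge\beta^Lv_\beta$, so $J_{\rm av}\ge\rho^\star$. ∎

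## VI. Necessity of Exchangeability

We now drop Assumption 2. Let $c$ be stationary, with no side information, and let $j(t)$ count the failures since the last delivery. For a finite set $A$ of slots, write
$$S(A)=\mathbb P(c(t)=0\text{ for all }t\in A),\qquad \pi=\mathbb P(c(0)=1).$$
To *follow* $A$ means to attempt in the slots of $A$ until the first delivery, and never afterwards. The channel is *exchangeable* if its law is invariant under finite permutations of the slots.

**Theorem 6.1.** Fix a source satisfying Assumption 1 with $a\ne0$. The following are equivalent.

1. The channel is exchangeable.
2. For every $(f,g)$ there is a policy $\tilde f$ such that, at every time $t$, the pair $(\tilde f,g^K)$ has the same law of $(\ell(t),j(t),u(t))$ and no larger mean-square error.

*Proof.* By de Finetti's theorem, an exchangeable channel is an instance of (E2). Theorem 4.1 then gives 2).

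Suppose that $c$ is not exchangeable. Then $\pi>0$. By inclusion–exclusion, there are sets $A,A'$ of equal size with $S(A)>S(A')$. By stationarity we may shift $A'$ to lie after $A$. Slide a window of $|A|$ consecutive elements along $A\cup A'$. At some step, $S$ strictly decreases. After another shift, this gives $T\ge1$ and $B\subset\{1,\dots,T-1\}$ with
$$\Delta:=S(\{0\}\cup B)-S(B\cup\{T\})>0.$$

Let $f$ follow $\{0\}\cup B$ if $x(0)>0$, and $B\cup\{T\}$ otherwise. Let $g$ be the conditional mean. Denote by $d_t$ the mean-square error of $(f,g^K)$ at time $t$. The error of $(f,g)$ is at most $d_0$ at time $0$. It is strictly below $d_T$ at time $T$, because
$$\mathbb E[x(T);\text{ no delivery by }T]=a^T\Delta\,\mathbb E[x(0);x(0)>0]\ne0.$$

Suppose that $\tilde f$ satisfies 2). Under $f$, each $u(t)$ with $t\ge1$ is a function of $(\ell(t),j(t))$, so $\tilde f$ must use the same function almost surely. Thus $\tilde f$ follows $\{0\}\cup B$ on $F=\{u(0)=1\}$ and follows $B\cup\{T\}$ otherwise. The event $F$ has probability $1/2$ and is independent of $c$ and $w$.

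Put $\zeta=\mathbb E[x(0)^2;F]-\frac12\mathbb Ex(0)^2$. The mean-square errors of $(\tilde f,g^K)$ at times $0$ and $T$ are
$$d_0-\pi\zeta\qquad\text{and}\qquad d_T+a^{2T}\Delta\,\zeta.$$
The first comparison requires $\zeta\ge0$, and the second requires $\zeta<0$. This is a contradiction. ∎

For the usual finite-state model of fading [15], the failure also affects the optimal cost.

**Definition 6.1.** A *monotone birth–death channel* is driven by a stationary Markov chain $\xi(t)$ on $\{1,\dots,d\}$. Its stationary law $\varpi$ has full support, and its transition matrix $P$ is tridiagonal with
$$P_{ii}P_{i+1,i+1}>P_{i,i+1}P_{i+1,i},\qquad i<d. \tag{10}$$
Given $\xi(\cdot)$, the $c(t)$ are independent Bernoulli$(\vartheta(\xi(t)))$ variables, where $\vartheta$ is nondecreasing.

**Theorem 6.2.** Consider a monotone birth–death channel.

1. If $\vartheta(i)=\vartheta(i+1)$ whenever $P_{i,i+1}>0$, then the channel is exchangeable, and fixing $g=g^K$ loses nothing for any source satisfying Assumption 1.
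2. Otherwise, there is $a\in(0,1)$ such that for every $\lambda>0$ there is $\beta_0<1$ with the following property. If $\beta_0<\beta<1$, $x(0)\sim\mathcal N(0,1)$ and $w(t)\sim\mathcal N(0,\sigma^2)$ with $0<\sigma\le1-\beta$, then
$$\inf_{f,g}J_\beta(f,g)<\inf_fJ_\beta(f,g^K).$$

*Proof.* In case 1), $\vartheta(\xi(t))$ is constant in time, so Theorem 4.1 applies. Case 2) is proved in Appendix III. ∎

Case 2) includes every stationary GE channel with $0<p_{01}<p_{11}<1$, for which the proof gives $a^2=1/(1+p_{11}-p_{01})$. By (E4), announcing the redraw times restores the optimality of $g^K$, although the channel state remains hidden.

Theorem 6.2 uses an uncertain initial state, whereas [1] takes $x(0)$ to be known. It is therefore not a counterexample to [1, Theorem 4.1] as worded. It does rule out the argument given there, which uses only the symmetry and unimodality of the initial belief.

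## VII. Conclusion

For symmetric unimodal sources over block fading with known boundaries, threshold transmission and Kalman-like estimation remain jointly optimal even though the sensor learns the channel privately. Among stationary channels without side information, the underlying domination property is equivalent to exchangeability. Our results assume one power level and reliable acknowledgments. They do not determine whether $g^K$ minimizes the cost over negatively correlated GE channels.

## Appendix I: Preliminary Results for Section IV

We use two classical facts. First, $\mathcal S$ is closed under convolution. Second, Riesz's inequality [16, Theorem 3.7] states that, for nonnegative integrable functions,
$$\iint F(x)\varphi(x-x')G(x')\,dx\,dx'\le\iint F^\sigma(x)\varphi^\sigma(x-x')G^\sigma(x')\,dx\,dx'.$$
The identity $\mathcal T_h(G)=\sup_{s>0}[\int\min(G,s)-2hs]$ shows that the integrand in Definition 3.2 is measurable.

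**Lemma A.1.** For fixed $\nu$, finite nonnegative linear combinations preserve $\prec$. Moreover, $G\prec\tilde G$ implies $KG\prec K\tilde G$.

*Proof.* As an infimum of linear functionals, $\mathcal T_h$ is superadditive and positively homogeneous. It is linear on $\mathcal S$. This proves the first statement.

The operator $K$ preserves mass and maps $\mathcal S$ into itself. Let $\psi_h(x)=\mathbb P(|ax+w|>h)$. This function is continuous, even and nondecreasing in $|x|$. Apply Riesz's inequality with $F$ an indicator, after rescaling by $a$, to obtain
$$\mathcal T_h(KG)\ge\int G^\sigma\psi_h=\psi_h(0)\,\mathcal T_0(G)+\int_0^\infty\mathcal T_s(G)\,d\psi_h(s).$$
For $a=0$ this is immediate. Equality holds when $G\in\mathcal S$. Integrating over $\nu$ proves the second statement. ∎

## Appendix II: Proof of Theorem 4.2

Fix $g=g^K$. By Lemma 3.1, $(e(t),z^t,n(t),k(t))$ is a controlled Markov process. Suppress $z^t$, and set
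$$M_{n,k}=\mathbb P(z^t)\,\mathbb E[\theta(t)^n(1-\theta(t))^k\mid z^t].$$
Let $V_{n,k}(e)$ be $M_{n,k}$ times the optimal cost-to-go, taken to be zero if $M_{n,k}=0$. The Bellman equation is
$$V_{n,k}(e)=\min\{W_{n,k}(e),\ \Lambda_{n,k}+W_{n,k+1}(e)\},\qquad \Lambda_{n,k}=\lambda M_{n,k}+W_{n+1,k}(0),$$
$$\begin{aligned}W_{n,k}(e)=M_{n,k}e^2&+\beta\sum_{z':\,r(t+1)=0}\mathbb EV'_{n,k}(ae+w)\\&+\beta\sum_{z':\,r(t+1)=1}\bar M_{n,k}(z')\,\mathbb EV'_{0,0}(ae+w).\end{aligned} \tag{11}$$
Here $V'$ refers to the record $(z^t,z')$, and $\bar M_{n,k}(z')=\mathbb E[\theta(t)^n(1-\theta(t))^k\mid z^t,z']$.

All these values are finite. Indeed, they are bounded by the unconditional cost of idling at $t$ and always transmitting afterwards. That cost is affine in $e^2$. Its coefficients are finite because, up to constant factors, they are bounded by the finite cost of always transmitting from time $0$.

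Costs are nonnegative and there are two actions. Hence value iteration from zero converges to $V$, and a minimizer in the Bellman equation is optimal [17, Chapter 9].

Let $\mathcal M$ be the cone of even functions that are nondecreasing in $|e|$. The map $F\mapsto\mathbb EF(ae+w)$ preserves $\mathcal M$, since $F-F(0)$ is a mixture of indicators $\mathbf 1\{|e|>h\}$ almost everywhere and $\psi_h\in\mathcal M$.

We claim that $V_{n,k}$ and $V_{n,k}-V_{n,k+1}$ lie in $\mathcal M$ at every iteration. Suppose that this holds for $V'$. Both $M_{n,k}$ and $\bar M_{n,k}$ are nonincreasing in $k$, so (11) shows that $W_{n,k}$ and $\Delta_{n,k}:=W_{n,k}-W_{n,k+1}$ lie in $\mathcal M$. Therefore $V_{n,k}\in\mathcal M$, and
$$V_{n,k}-V_{n,k+1}=\min\{\Delta_{n,k},\Lambda_{n,k}\}+\max\{\Delta_{n,k+1}-\Lambda_{n,k+1},0\}\in\mathcal M.$$
Marginal-value identities of this kind are familiar from multiple stopping [18].

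These properties pass to the limit. It is optimal to attempt when $\Delta_{n,k}(e)\ge\Lambda_{n,k}$, which is a threshold rule in $|e|$. The action at the threshold itself is immaterial, since $e(t)$ has a density. Finally, the cost-to-go depends on $z^t$ only through $t\bmod L$ in (E1), and does not depend on it in (E2). ∎

## Appendix III: Proof of Theorem 6.2 2)

Fix a state $i_0$ with $P_{i_0,i_0+1}>0$ and $\vartheta(i_0)<\vartheta(i_0+1)$. Then $0<\pi<1$. Let $b_n=\mathbb P(c(n)=1\mid c(0)=0)$.

**Lemma A.2.** We have $0<b_1<b_2<\cdots$ and $b_1\le\pi$. If $B\subset\{1,\dots,t-1\}$ is nonempty and $S(\{0\}\cup B)>0$, then
$$\mathbb P\big(c(t)=1\mid c=0\text{ on }\{0\}\cup B\big)<b_t. \tag{12}$$

*Proof.* Write $\nabla F(i)=F(i+1)-F(i)$. Then
$$\nabla PF(i)=P_{i,i-1}\nabla F(i-1)+(1-P_{i,i+1}-P_{i+1,i})\nabla F(i)+P_{i+1,i+2}\nabla F(i+1).$$
The middle coefficient is positive by (10). Thus every $P^n\vartheta$ is nondecreasing, with $\nabla P^n\vartheta(i_0)>0$.

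In $L^2(\varpi)$ we have $(1-\pi)b_n=\pi-\langle\vartheta,P^n\vartheta\rangle$. Detailed balance gives
$$(1-\pi)(b_{n+1}-b_n)=\sum_i\varpi_iP_{i,i+1}\,\nabla\vartheta(i)\,\nabla P^n\vartheta(i)>0.$$
Nondecreasing functions have nonnegative covariance, so $b_1\le\pi$. The transition from $i_0$ to $i_0+1$ gives $b_1>0$.

For (12), let $s=\min B$, and let $\mu$ be the law of $\xi(s)$ given $c(0)=0$. It charges both $i_0$ and $i_0+1$. Hence
$$b_t-\mathbb P(c(t)=1\mid c(0)=c(s)=0)=\frac{\operatorname{Cov}_\mu(\vartheta,P^{t-s}\vartheta)}{\mathbb E_\mu(1-\vartheta)}>0.$$

Further failures cannot raise this conditional probability. Each multiplies the filter by the nonincreasing function $1-\vartheta$, which lowers it in the likelihood ratio order. All $2\times2$ minors of $P$ are nonnegative by (10), so $P$ preserves that order by the Cauchy–Binet formula. The likelihood ratio order implies stochastic order, which proves (12). ∎

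Define
$$\gamma=a^2=\min_{n\ge2}\,(b_1/b_n)^{1/(n-1)}.$$
The terms lie in $(0,1)$ and tend to $1$, so the minimum is attained at some $N\ge2$. Thus
$$\gamma^nb_n\le\gamma b_1=\gamma^Nb_N\qquad\text{for all }n\ge1. \tag{13}$$

**Step i): A tie in the noiseless problem.** Take $\sigma=0$, $\beta=1$ and $x(0)=x$. For a set $A$ of slots, let $S_t=S(A\cap[0,t])$ and $S_{-1}=1$. Let $q_t$ be the success probability at $t$ given the earlier failures in $A$. Under $g^K$, following $A$ costs
$$C(x,A)=\sum_{t\ge0}\big[\gamma^tx^2S_t+\lambda\mathbf 1\{t\in A\}S_{t-1}\big]=\frac{x^2}{1-\gamma}-\lambda R(A),$$
where
$$R(A)=\sum_{t\in A}S_{t-1}(v\gamma^tq_t-1),\qquad v=\frac{x^2}{\lambda(1-\gamma)}.$$
Deleting all slots with $v\gamma^t<1$ does not lower $R$, so a finite maximizer exists. By stationarity, shifting $A$ to start at $0$ does not lower $R$ either.

Put $v_0=1/(\gamma b_1)$. For $v\le2v_0$, only finitely many sets remain to be considered. If such a set has at least three elements and ends at $t$, then either $S_{t-1}=0$ or, by (12) and (13), $v_0\gamma^tq_t<1$. Hence there is $v_1\in(v_0,2v_0]$ such that, for $v\le v_1$, deleting the last element of any such set does not lower $R$.

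For $v\in[v_0,v_1]$ it therefore suffices to compare
$$R(\emptyset)=0,\qquad R(\{0\})=v\pi-1\ge0,\qquad R(\{0,n\})=R(\{0\})+(1-\pi)(v\gamma^nb_n-1).$$
By (13), both $\{0,1\}$ and $\{0,N\}$ are optimal on the whole set $I=\{x:v_0\le v\le v_1\}$.

**Step ii): Signaling through the tie.** For $x\in I$, let $A(x)=\{0,1\}$ if $x>0$ and $A(x)=\{0,N\}$ if $x<0$. For other $x$, let $A(x)$ be the first optimal set in a fixed enumeration of the finite sets. This choice depends only on $|x|$. Put $C^\star=\mathbb E\min_AC(x(0),A)$.

Restore the noise and the discount, and let the sensor follow $A(x(0))$. Then
$$\eta:=\mathbb E[x(1);\text{ no delivery by time }1]=-a(1-\pi)b_1\,\mathbb E[x(0);\ x(0)\in I,\ x(0)>0]\ne0.$$
This number depends on neither $\beta$ nor $\sigma$. Change the output of $g^K$ at time $1$ only, from $0$ to $\eta$, if nothing has been delivered. This saves at least $\beta\eta^2$.

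The attempts are independent of the noise, so the noise adds at most $\sigma^2/(1-\gamma)$ per slot. Consequently,
$$\inf_{f,g}J_\beta\le C^\star-\beta\eta^2+\frac{\sigma^2}{(1-\gamma)(1-\beta)}. \tag{14}$$
The right side tends to $C^\star-\eta^2$ as $\beta\uparrow1$, uniformly over $\sigma\le1-\beta$.

**Step iii): Lower bound for $g^K$.** Fix any policy and condition on the source path and the sensor's randomization. The slots in which it attempts as long as every attempt fails form a set that is independent of the channel. Before the first delivery, $g^K$ outputs $0$. Hence, for every $T$,
$$\inf_fJ_\beta(f,g^K)\ge\beta^T\,\mathbb E\min_A\sum_{t\le T}\big[x(t)^2S_t+\lambda\mathbf 1\{t\in A\}S_{t-1}\big].$$

As $\beta\uparrow1$, we have $x(t)\to a^tx(0)$ in $L^2$, uniformly over $\sigma\le1-\beta$. The limit of the right side is therefore at least $C^\star-\gamma^{T+1}/(1-\gamma)$. Choose $T$ with $\gamma^{T+1}/(1-\gamma)<\eta^2$ and compare with (14). ∎
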